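# Block-structured Integer Programming: Which Diagonal Blocks May Have Large Coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 4-block $n$-fold integer program has $n$ copies of a diagonal block $A\in\mathbb Z^{s_A\times t_A}$, coupled by $t_B$ global variables and by linking constraints. Chen, Chen and Zhang asked when it can be solved efficiently although its largest coefficient $\Delta$ is not a parameter. They gave algorithms for $A=(1,\dots,1)$ and for blocks with a one-dimensional kernel, and proved NP-hardness for $A=(1,1,\Delta)$.

We treat arbitrary $A$. Divide each coordinate of the integer kernel of $A$ by its greatest common divisor, and let $\kappa(A)$ be the largest entry of a circuit of the resulting lattice.

- For fixed $t_A$, an instance $I$ can be solved in time $t_B^{O(t_B)}\cdot(\kappa(A)\,|I|)^{O(1)}$, however large the entries of the four blocks are.
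- Consider *any* efficiently constructible family of blocks with fixed $t_A$. If $\kappa$ grows superpolynomially, the problem is W[1]-hard in $t_B$. If $\kappa$ grows exponentially, even $n$-fold feasibility with one linking constraint is NP-hard.
- For blocks with a one-dimensional kernel, the problem is W[1]-hard in $t_A$ even when $t_B=1$. This answers an open question of Chen, Chen and Zhang.

## 1 Introduction

Integer programming (IP) asks for
$$\max\{\mathbf w\cdot\mathbf x:\ \mathcal H\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\text{ integral}\}.$$
Let $\Delta$ be the largest absolute value of an entry of $\mathcal H$. The two classical tractable cases depend on $\Delta$ very differently. With few constraints, the running time is polynomial in $\Delta$ [20]. With few variables, it is polynomial in $\log\Delta$ [13, 17]. We study which block-structured programs behave in the second way.

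**Block-structured IP.** A *4-block $n$-fold IP* maximizes $\sum_{i=0}^n\mathbf w^i\cdot\mathbf x^i$ over the integer vectors satisfying
$$C\mathbf x^0+D\sum_{i=1}^n\mathbf x^i=\mathbf b^0,\qquad B\mathbf x^0+A\mathbf x^i=\mathbf b^i\ \ (1\le i\le n),\qquad \mathbf l^i\le\mathbf x^i\le\mathbf u^i\ \ (0\le i\le n).$$
Each block $X\in\{A,B,C,D\}$ has $s_X$ rows and $t_X$ columns. The entries of $\mathbf x^0$ are the *global variables*, and $\mathbf x^1,\dots,\mathbf x^n$ are the *bricks*. The case $B=C=0$ is *$n$-fold IP*, and the case $C=D=0$ is *two-stage stochastic IP*.

**Related work on block-structured IP.** With $\Delta$ and the block dimensions as parameters, $n$-fold IP was shown to be fixed-parameter tractable (FPT) in [9], and 4-block $n$-fold IP was placed in XP in [8].

Chen, Chen and Zhang [3] removed $\Delta$ from the parameters. They proved that $n$-fold IP is then NP-hard for $A=(1,1,\Delta)$. They gave an FPT algorithm for $A=(1,\dots,1)$, and an XP algorithm for $t_A=s_A+1$ and $\operatorname{rank}A=s_A$. They asked whether the latter case is FPT in $t_A$ and $t_B$.

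Later algorithms admit large entries outside the diagonal [5, 6, 16, 18]. This line led to the FPT algorithms for 4-block IP of Jansen, Ohnesorge and Wambsganz [12] and of Koutecký, Lassota and Ligthart [14]. All of them keep the largest entry of $A$ as a parameter. Row operations can sometimes make entries small [2], but they do not change the circuits.

On the negative side, two-stage feasibility is strongly NP-hard for blocks of constant size if the diagonal blocks are large and *differ* between bricks [5]. Two-stage mixed-integer programs with fractional bounds are W[1]-hard [1].

**Our contributions.** Let $L=\{\mathbf x\in\mathbb Z^{t_A}:A\mathbf x=\mathbf 0\}$. A *circuit* is a nonzero vector of $L$ with minimal support and coprime entries. Define
$$\gamma_h=\gcd\{x_h:\mathbf x\in L\},\qquad \kappa(A)=\max\{|c_h|/\gamma_h:\ \mathbf c\text{ a circuit},\ 1\le h\le t_A\}.$$
We put $\gamma_h=1$ if coordinate $h$ vanishes on $L$, and $\kappa(A)=1$ if $L=\{\mathbf 0\}$. Thus $\kappa$ is a circuit imbalance measure in the sense of [7], taken after a column scaling that the lattice dictates. The following results hold for every $A$.

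- 4-block $n$-fold IP can be solved in time $(t_A^2+t_B)^{O(t_A^2+t_B)}\,\kappa^{2^{O(t_A)}}\,n^{O(t_A)}\operatorname{poly}(|I|)$ (Theorem 5).
- It can also be solved in time $f(t_A,t_B,\kappa)\prod_h\min\{\gamma_h,2n+1\}\operatorname{poly}(|I|)$ (Theorem 4).
- If $\kappa(A)$ is large, then Subset Sum embeds in $n$-fold IP with this particular block $A$ (Theorem 1).
- If $\kappa(A)$ is large, or if many $\gamma_h$ are large, then constraint satisfaction embeds in 4-block $n$-fold IP with block $A$ (Theorem 2).

Together they classify families of blocks by the growth of $\kappa$ (Theorem 6). When the entries of $A$ are polynomials in one integer, we obtain a complete dichotomy between polynomial time and NP-hardness (Corollary 1). Theorem 3 answers the question of [3] negatively.

The table shows how the cases of [3] fit in. Here $M$ is written in binary, and $F_j$ is the $j$-th Fibonacci number.

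| $A$ | $\kappa(A)$ | $n$-fold IP for fixed $t_A$ |
|---|---|---|
| $(1,\dots,1)$ | $1$ | polynomial [3] |
| one-dimensional kernel | $1$ | polynomial [3] |
| $(1,M,2M,3M)$ | $3$ | polynomial |
| $(1,1,M)$ | $M$ | NP-hard [3] |
| $(1,F_j,F_{j+1})$ | $F_{j+1}$ | NP-hard |

The main difficulty in the lower bounds is that we may not choose $A$. The reduction in [3] uses one indecomposable kernel vector for each possible item size. In the last row of the table, the kernel has only $O(j)$ indecomposable vectors. We therefore store the item sizes in the slope of the single linking constraint that all bricks share. Continued fractions have been used for hardness before, notably by Nguyen and Pak [19]. Their reduction designs the continued fraction, whereas ours must work with the one it is given.

## 2 Preliminaries

**Notation.** We write $t=t_A$ and let $d$ be the rank of $L$. The encoding length of an instance is $|I|$, and $\operatorname{poly}$ denotes a polynomial of absolutely bounded degree. The coordinates of a point $\mathbf p\in\mathbb R^2$ are $x(\mathbf p)$ and $y(\mathbf p)$. Rectangles are closed and axis-parallel.

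**Input size.** As in [3], the algorithms assume finite bounds. The reductions leave some variables unbounded. A feasible IP has a solution of polynomial encoding length [21, Chapter 17], so finite bounds can be added at the end.

**Known algorithms.** An IP with $p$ variables can be solved in time $p^{O(p)}\operatorname{poly}(|I|)$ [13]. For Theorem 4 we also use the following result.

**Proposition 1** ([12, Theorem 1.1]; see also [14, Theorem 2])**.** *A 4-block IP whose blocks have at most $k$ rows and columns can be solved in time $f(k,\bar\Delta)\operatorname{poly}(|I|)$. Here $f$ is computable, and $\bar\Delta$ bounds only the entries of $A$ and $D$.*

**Circuits.** There are at most $2^t$ circuits up to sign. They, and the numbers $\gamma_h$, can be computed in time $2^{O(t)}\operatorname{poly}(|I|)$ using Hermite normal forms. A vector *conforms* to $\mathbf x$ if each of its nonzero entries has the sign of the corresponding entry of $\mathbf x$. Every real kernel vector is a nonnegative combination of circuits that conform to it.

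**Planar lattices.** For coprime integers $1\le a<Q$, let $\Lambda(a,Q)$ be the lattice generated by $\mathbf v_0=(Q,0)$ and $\mathbf v_1=(a,1)$. Euclid's algorithm gives vectors $\mathbf v_j=(r_j,(-1)^{j+1}q_j)$ through
$$\mathbf v_{j+1}=\mathbf v_{j-1}-c_j\mathbf v_j,\qquad c_j=\lfloor r_{j-1}/r_j\rfloor\qquad(1\le j\le K).$$
Here $Q=r_0>\dots>r_K=1>r_{K+1}=0$ and $0=q_0<q_1\le\dots\le q_{K+1}=Q$, with $q_1=1$ and $q_{j+1}=q_{j-1}+c_jq_j$. Consecutive vectors form a basis, so
$$r_jq_{j+1}+r_{j+1}q_j=Q.\tag{1}$$

A nonzero lattice vector $\mathbf g$ is an *atom* if its rectangle, the one with opposite corners $\mathbf 0$ and $\mathbf g$, contains no other lattice point. The following facts are classical; see [15] for the connection with empty rectangles.

**Lemma 1.** *Let $1\le j\le K$.*

1. *The vector $\mathbf v_{j-1}-c\mathbf v_j$ is an atom for each integer $0\le c\le c_j$.*
2. *For any rational point, one can compute a lattice point within $r_j$ of it horizontally and within $(q_j+q_{j+1})/2$ vertically.*
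3. *A nonzero lattice point with $|y|<q_{j+1}$ has $|x|\ge r_j$.*
4. *No lattice point has $0<x<r_j+r_{j+1}$ and $y$ strictly between $y(\mathbf v_j)$ and $y(\mathbf v_{j+1})$.*

*Proof.* A lattice point $\mathbf p$ in the rectangle of $\mathbf v_{j-1}-c\mathbf v_j$ has $|\det(\mathbf p,\mathbf v_j)|=|x(\mathbf p)|q_j+|y(\mathbf p)|r_j$, and this is a multiple of $Q$. The expression is $0$ and $Q$ at the two defining corners, and lies strictly between these values elsewhere in the rectangle. This proves part 1. For part 2, round the coordinates in the basis $\mathbf v_j,\mathbf v_{j+1}$ to the nearest integers.

Every lattice point has $x=\alpha r_j+\beta r_{j+1}$ and $(-1)^{j+1}y=\alpha q_j-\beta q_{j+1}$ for some integers $\alpha,\beta$. In part 3 we may assume $\alpha\ge0$, and then $|y|<q_{j+1}$ forces $\alpha\ge1$ and $\beta\ge0$. In part 4, the condition on $x$ fails if $\alpha,\beta\ge1$ or $\alpha,\beta\le0$. The condition on $y$ fails in the other cases. ∎

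**Constraint systems.** A *$(k,N)$-system* has variables with finite domains and $k$ constraints given by tables. The variables of each constraint have fewer than $N$ joint assignments. We may assume that no scope and no table is empty, and that every variable occurs. Merging variables that occur in the same constraints leaves at most $2^k$ variables. We use two standard encodings.

- **(S1)** Finding a $k'$-clique in a graph with $v$ vertices is a $(\binom{k'}2,v^2+1)$-system. So satisfiability of systems is W[1]-hard in $k$.
- **(S2)** For any $k$, grouping the clauses turns a 3-CNF formula with $m$ clauses into a $(k,8^{\lceil m/k\rceil}+1)$-system. Under the Exponential Time Hypothesis (ETH), there is $\delta_0>0$ such that these formulas cannot be decided in time $O(2^{\delta_0m})$ [10].

## 3 Hardness results

### 3.1 NP-hardness for every block with large $\kappa$

In this subsection we prove the following theorem.

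**Theorem 1.** *Let positive integers $\beta_1,\dots,\beta_m,T$ form a Subset Sum instance, and put $R=8(T+\sum_i\beta_i)$. Given any $A$ with $\kappa(A)>R^{40mt}$, one can construct an $n$-fold IP with diagonal block $A$, $s_D=1$ and $n\le m+2$ that is feasible if and only if some of the $\beta_i$ sum to $T$. The time is $2^{O(t)}$ times a polynomial in the input length.*

We first find a planar lattice inside the kernel. For a set $Z$ of coordinates, let $L_Z$ consist of the vectors of $L$ that vanish on $Z$.

**Lemma 2.** *Suppose $\kappa(A)>1$. Within the same time bound one can find $Z$, distinct coordinates $h,h'\notin Z$ and positive integers $e,e'$ such that $\psi(\mathbf x)=(x_h/e,\,x_{h'}/e')$ maps $L_Z$ onto a lattice $\Lambda(a,Q)$ with $Q\ge\kappa(A)^{1/t}$.*

*Proof.* Take a circuit $\mathbf c$ and a coordinate $h$ with $|c_h|=\kappa\gamma_h$. Kernel vectors that vanish outside the support of $\mathbf c$ are multiples of $\mathbf c$. By setting suitable coordinates outside this support to zero, one at a time, we obtain a chain
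$$L=L_0\supset L_1\supset\dots\supset L_{d-1}=\mathbb Z\mathbf c$$
in which the rank drops by one at each step.

Let $e_j$ be the gcd of the $h$-th coordinates on $L_j$. Then $e_{j-1}$ divides $e_j$, and $e_{d-1}/e_0=\kappa$. Hence some $j$ has $Q:=e_j/e_{j-1}\ge\kappa^{1/t}>1$. Write $L_{j-1}=L_Z$, and let $h'$ be the coordinate set to zero in step $j$. Put $e=e_{j-1}$, and let $e'$ be the gcd of the $h'$-th coordinates on $L_Z$.

The lattice $\psi(L_Z)$ projects onto $\mathbb Z$ in both coordinates, and meets the horizontal axis in $Q\mathbb Z$. It is therefore generated by $(Q,0)$ and some $(a,1)$ with $0\le a<Q$. Surjectivity of the first projection gives $\gcd(a,Q)=1$. ∎

A *planar program* over $\Lambda=\Lambda(a,Q)$ has integer global variables, one of which is $\omega$. It asks for points
$$\mathbf p^i\in\big((\omega,0)+\Lambda\big)\cap\mathcal R_i\qquad(1\le i\le n)$$
in given rational rectangles $\mathcal R_i$. It may impose rational linear equations and inequalities on the global variables and on $\sum_i\mathbf p^i$.

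Every planar program can be written as a 4-block $n$-fold IP with block $A$. Let $\mathbf e_h$ be the $h$-th unit vector. Use the local constraints $A\mathbf x^i=e\omega A\mathbf e_h$, and fix the coordinates in $Z$ to zero. Then $\psi(\mathbf x^i)$ ranges over exactly $(\omega,0)+\Lambda$. Each rectangle becomes bounds on $x^i_h$ and $x^i_{h'}$. The other conditions become linking constraints, after clearing denominators and adding one global slack variable per inequality. If $\omega=0$, there are no other global variables, and the only condition is one equation, we get an $n$-fold IP with $s_D=1$.

*Proof of Theorem 1.* Lemma 2 gives $Q>R^{40m}$. We set $\omega=0$ and construct rectangles and one equation.

Suppose first that some $c_j\ge R$. Then the idea of [3] applies. Use the rectangles of the atoms $\mathbf v_{j-1}-\beta_i\mathbf v_j$. Let $\phi$ be the linear form with $\phi(\mathbf v_{j-1})=0$ and $\phi(\mathbf v_j)=-1$. The equation $\phi(\sum_i\mathbf p^i)=T$ is exactly the Subset Sum instance.

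From now on all $c_j<R$, so $q_{j+1}\le Rq_j$ for $j\ge1$. Note that $R\ge8m+8$.

**Step 1. Normalize the lattice.** Put $\sigma=R^{20m}$ and $\Lambda'=\{(\sigma x/Q,\,y/\sigma):(x,y)\in\Lambda\}$. The scaling preserves rectangles and atoms, so we may work in $\Lambda'$.

For rational $\lambda\in[1/\sigma,\sigma]$ we have $1\le\sigma\lambda<Q$. So some $1\le j\le K$ satisfies $q_j\le\sigma\lambda<q_{j+1}\le R\sigma\lambda$. By (1), $Q/(2q_{j+1})\le r_j\le Q/q_{j+1}$. Lemma 1 now gives three facts about $\Lambda'$, the first from $\pm\mathbf v_{j+1}$.

- **(F1)** There is an atom with $|x|\le1/\lambda$ and $\lambda<y\le R\lambda$.
- **(F2)** Every rational point has a lattice point within $1/\lambda$ of it horizontally and $R\lambda$ vertically.
- **(F3)** A nonzero lattice point with $|y|\le\lambda$ has $|x|\ge1/(2R\lambda)$.

The points in (F1) and (F2) can be computed in polynomial time. Put $H=R^{7m+4}$ and $W=R^2H$. Item sizes will be measured in units of $W$, and errors in units of $H$. All values of $\lambda$ used below lie in $[1/\sigma,\sigma]$.

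**Step 2. Store the item sizes in one slope.** For $1\le i\le m$, take an atom $\mathbf g_i$ from (F1) with $\lambda=WR^{7i}$, and let $s_i=y(\mathbf g_i)$. Then
$$|x(\mathbf g_i)|\le1,\qquad s_1\ge R^7W,\qquad s_{i+1}\ge R^6s_i,\qquad s_m\le R^{7m+1}W.$$

Start with $\theta_0=0$. Given $\theta_{i-1}$, apply (F2) with $\lambda=1/(R^4W)$ to the point $(\theta_{i-1}s_i-\beta_iW,\,0)$. Call the result $\mathbf g_i'$, and define $\theta_i$ by
$$\theta_is_i=x(\mathbf g'_i)+\beta_iW.$$
Then $|y(\mathbf g_i')|\le1/(R^3W)$ and $|\theta_i-\theta_{i-1}|\le R^4W/s_i$. Summing geometric series gives
$$|\theta_m|\le2R^{-3},\qquad|\theta_m-\theta_i|s_i\le2W/R^2=2H.$$

We next adjust the slope so that a short lattice vector lies in its kernel. Apply (F2) with $\lambda=1$ to $(-\theta_mH,H)$, and call the result $\mathbf z$. Then $H/2\le y(\mathbf z)\le2H$. Put
$$\theta=-x(\mathbf z)/y(\mathbf z),\qquad\phi(x,y)=x+\theta y.$$
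We have $\phi(\mathbf z)=0$ and $|\theta-\theta_m|\le(1+|\theta_m|R)/(H/2)\le4/H$. Hence $|\theta|\le1$. Also $|\theta-\theta_m|s_m\le4R^{7m+3}\le H$, so $|\theta-\theta_i|s_i\le3H$. It follows that
$$|\phi(\mathbf g_i-\mathbf g_i')-\beta_iW|=|x(\mathbf g_i)+(\theta-\theta_i)s_i-\theta y(\mathbf g_i')|\le4H.\tag{2}$$
Finally, apply (F2) with $\lambda=1$ to $(TW,0)$. This gives a lattice point $\mathbf p^*$ with $|\phi(\mathbf p^*)-TW|\le1+R\le H$.

**Step 3. Write down the program.** The equation is $\phi(\sum_i\mathbf p^i)=\phi(\mathbf p^*)$. The rectangles are those of $\mathbf g_1,\dots,\mathbf g_m$, together with
$$\mathcal S=\Big\{|x|\le\sum_i|x(\mathbf g_i')|,\ \ |y|\le\frac m{R^3W}\Big\},\qquad\mathcal F=[-RH,RH]^2.$$
The strip $\mathcal S$ will subtract the vectors $\mathbf g'_i$, and the square $\mathcal F$ will absorb the errors. All numbers have polynomial encoding length.

**Step 4. Prove equivalence.** Suppose $\sum_{i\in J}\beta_i=T$. Choose $\mathbf g_i$ for $i\in J$ and $\mathbf 0$ for $i\notin J$. In $\mathcal S$ choose $-\sum_{i\in J}\mathbf g_i'$. By (2), the lattice point $\mathbf p^*-\sum_{i\in J}(\mathbf g_i-\mathbf g_i')$ has $|\phi|\le(4m+1)H$. Adding an integer multiple of $\mathbf z$ gives a lattice point $\mathbf f$ with the same value of $\phi$ and with $|y(\mathbf f)|\le2H$. Then $|x(\mathbf f)|\le(4m+3)H$, so $\mathbf f\in\mathcal F$. These choices satisfy the equation exactly.

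Conversely, suppose that a solution chooses $\mathbf g_i$ exactly for $i\in J$, and chooses $\mathbf s\in\mathcal S$ and $\mathbf f\in\mathcal F$. Put $\mathbf p=\mathbf s+\sum_{i\in J}\mathbf g'_i$. Then $|y(\mathbf p)|\le2m/(R^3W)\le1/(R^2W)$. The equation gives $\phi(\mathbf p)=\phi(\mathbf p^*)-\phi(\mathbf f)-\sum_{i\in J}\phi(\mathbf g_i-\mathbf g'_i)$, so
$$\Big|\phi(\mathbf p)-\Big(T-\sum_{i\in J}\beta_i\Big)W\Big|\le H+2RH+4mH<W/2.\tag{3}$$
Hence $|x(\mathbf p)|\le(R/8+1/2)W+1<RW/2$. Fact (F3) with $\lambda=1/(R^2W)$ forces $\mathbf p=\mathbf 0$. Now (3) gives $\sum_{i\in J}\beta_i=T$. ∎

### 3.2 Parameterized hardness

With global variables, much smaller values of $\kappa$ already cause hardness. So do large values of $\gamma_h$.

**Theorem 2.** *Let a $(k,N)$-system and a matrix $A$ be given, and put $U=10kN^2$. Suppose that*

*(a) $\gamma_h\ge N$ for at least $k$ coordinates $h$, or*

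*(b) $\kappa(A)>U^{40kt}$.*

*Then one can construct a 4-block $n$-fold IP with diagonal block $A$, $n\le kN$ and $t_B=O(2^k)$ that is feasible if and only if the system is satisfiable. The time is $2^{O(t+k)}$ times a polynomial in $N$ and the input length.*

*Proof.* Identify each domain with an initial segment of the nonnegative integers, and number the joint assignments of constraint $h$ in mixed radix. The number of an assignment is then a linear form in the variables. The satisfying assignments give a set $S_h\subseteq\{0,\dots,N-1\}$.

It suffices to build a program with $O(k)$ global variables, including $\varepsilon_1,\dots,\varepsilon_k\in\{0,\dots,N-1\}$, in which the feasible values of $(\varepsilon_1,\dots,\varepsilon_k)$ are exactly $S_1\times\dots\times S_k$. We then add the variables of the system as global variables and equate each $\varepsilon_h$ with its linear form.

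Under (a), let the coordinates be $1,\dots,k$. Use the local constraints $A\mathbf x^i=\sum_h\varepsilon_hA\mathbf e_h$. Then $x_h^i$ ranges over $\varepsilon_h+\gamma_h\mathbb Z$. For every $h$ and every $\varepsilon\in\{0,\dots,N-1\}\setminus S_h$, add a brick whose only bounds are $\varepsilon+1\le x^i_h\le\varepsilon+\gamma_h-1$. This brick is feasible exactly when $\varepsilon_h\ne\varepsilon$.

Under (b), Lemma 2 gives $Q>U^{40k}$, and we build a planar program. Call an index $j$ *large* if $c_j\ge U^3$. Its *capacity* $k_j\ge1$ is the largest integer with $U^{2k_j+1}\le c_j$. Thus $c_j+1\le U^{2k_j+3}\le U^{5k_j}$.

**Case 1. The total capacity is at least $2k$.** Taking every second large index, with the better of the two parities, gives a set $J$ of capacity at least $k$. Any two indices $j<j'$ in $J$ have a large index between them, so
$$r_{j'-1}\le r_j/U^3.\tag{4}$$
Assign distinct pairs $(j,\ell)$, with $j\in J$ and $0\le\ell<k_j$, to the constraints. For constraint $h$ with pair $(j,\ell_h)$, put
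$$\mathbf g_h(\varepsilon)=\mathbf v_{j-1}-(1+\varepsilon U)U^{2\ell_h}\mathbf v_j.$$
This is affine in $\varepsilon$, and is an atom for $0\le\varepsilon<N$. Set $\omega=0$, use the rectangles of all $\mathbf g_h(\varepsilon)$ with $\varepsilon\in S_h$, and impose
$$\sum_i\mathbf p^i=\sum_h\mathbf g_h(\varepsilon_h).$$
Every tuple in $S_1\times\dots\times S_k$ is clearly feasible.

Conversely, let a solution select the atoms $\mathbf g_h(\varepsilon)$ with $\varepsilon\in S'_h\subseteq S_h$. Let $n_h$ be the size of $S_h'$ and $E_h$ the sum of its elements. Both are less than $U$. The constraints assigned to $j$ contribute $\mathbf z_j=\alpha_j\mathbf v_{j-1}-\beta_j\mathbf v_j$ to the difference of the two sides, where $|\alpha_j|\le kN$ and
$$\beta_j=\sum_h(n_h+E_hU)U^{2\ell_h}-\sum_h(1+\varepsilon_hU)U^{2\ell_h}.\tag{5}$$
Both sums run over these constraints, and both are base-$U$ expansions. So $|\beta_j|<U^{2k_j}\le c_j/U$. Consequently,
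$$|y(\mathbf z_j)|\le(kN+c_j/U)q_j<q_{j+1},\qquad|x(\mathbf z_j)|\le(kN+1)r_{j-1}\le Ur_{j-1}.$$

Suppose that some $\mathbf z_j$ is nonzero, and take the first such $j$. Lemma 1(3) gives $|x(\mathbf z_j)|\ge r_j$. By (4), all later vectors together contribute at most $2r_j/U^2<r_j$ horizontally. This contradicts $\sum_j\mathbf z_j=\mathbf 0$. Hence every $\beta_j$ is zero. Comparing digits in (5) gives $n_h=1$ and $E_h=\varepsilon_h$, so $\varepsilon_h\in S_h$.

**Case 2. The total capacity is less than $2k$.** Now the product of $c_j+1$ over the large indices is at most $U^{10k}$. We store the $\varepsilon_h$ in $\omega$, at $k$ different scales.

**Step 1. Choose the scales.** Put $j_0=0$. For $h=1,\dots,k+1$, let $j_h$ be three more than the first index $i$ with $r_i\le r_{j_{h-1}}/U$.

This process ends before index $K$. Indeed, in each round $r$ first falls by a factor less than $U$ and then makes four more steps. The step to index $i\le K$ divides $r$ by less than $c_i+1$, which is at most $U^3$ unless $i$ is large. Reaching $r_K=1$ would therefore give $Q\le U^{13(k+1)+10k}\le U^{36k}$, a contradiction.

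In particular, $r_{j_h}\ge U$ for $h\le k$. Put $\alpha_h=\lfloor r_{j_h}/(2N)\rfloor\ge r_{j_h}/(4N)$.

**Step 2. Read $\varepsilon_h$ from $\omega$.** Using two more global variables for each $h\le k$, require a point $(x_h,y_h)$ with
$$(x_h,y_h)\in(\omega,0)+\Lambda,\qquad|x_h-2\alpha_h\varepsilon_h|<\alpha_h,\qquad|y_h|<q_{j_h}/2.\tag{6}$$
We show that these conditions can be met for every tuple $(\varepsilon_1,\dots,\varepsilon_k)$.

Start with $\omega_0=0$. Given $\omega_{h-1}$, apply Lemma 1(2) at index $j_h-3\ge1$ to the point $(\omega_{h-1}-2\alpha_h\varepsilon_h,\,0)$. The resulting lattice point $\mathbf z_h$ has $|y(\mathbf z_h)|\le q_{j_h-1}/2<q_{j_h}/2$. Put $\omega_h=x(\mathbf z_h)+2\alpha_h\varepsilon_h$. Then $|\omega_h-\omega_{h-1}|\le r_{j_h-3}\le r_{j_{h-1}}/U$.

For $\omega=\omega_k$, summing gives $|\omega-\omega_h|\le2r_{j_h}/U<\alpha_h$. So the points $(x_h,y_h)=(\omega,0)-\mathbf z_h$ satisfy (6).

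**Step 3. Exclude one value with one brick.** Fix $h$ and $\varepsilon\in\{0,\dots,N-1\}\setminus S_h$. Write $j=j_h$, $\alpha=\alpha_h$ and $\rho=r_j+r_{j+1}\ge2\alpha N$. Assume that $j$ is odd; for even $j$, reflect in the horizontal axis. Add the rectangle
$$\mathcal R=[\,2\alpha\varepsilon+\alpha,\ 2\alpha\varepsilon-\alpha+\rho\,]\times[\,q_j/2-q_{j+1},\ q_j/2\,].$$
Condition (6) and the inequality $q_{j+1}\ge q_j$ give the following.

- If $\varepsilon_h>\varepsilon$, then $2\alpha\varepsilon+\alpha<x_h<\rho-\alpha$, and $(x_h,y_h)\in\mathcal R$.
- If $\varepsilon_h<\varepsilon$, then $-\alpha<x_h<2\alpha\varepsilon-\alpha$, and $(x_h,y_h)+\mathbf v_j+\mathbf v_{j+1}\in\mathcal R$.
- If $\varepsilon_h=\varepsilon$, then $\mathcal R-(x_h,y_h)$ lies in $(0,\rho)\times(-q_{j+1},q_j)$. By Lemma 1(4) it contains no lattice point.

Thus the brick is feasible exactly when $\varepsilon_h\ne\varepsilon$. Adding all these bricks completes the construction. ∎

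### 3.3 The case of $t_A=s_A+1$ and $\operatorname{rank}A=s_A$

Theorem 2(a) already shows that this case is W[1]-hard in $t_A+t_B$. Chinese remaindering, as used in [22, 11], gives a stronger statement.

**Theorem 3.** *Feasibility of 4-block $n$-fold IP is W[1]-hard in $t_A$ even if $t_A=s_A+1$, $\operatorname{rank}A=s_A$, $t_B=1$, $C=D=0$, and the matrix entries are written in unary. Under ETH there is $\delta>0$ such that, for every sufficiently large fixed $t_A$, these instances cannot be decided in time $O((|I|+\Delta)^{\delta t_A})$.*

*Proof.* Take a $(k,N)$-system. By Bertrand's postulate, its variables $X$ can be given distinct primes $p_X$ with $|\operatorname{dom}X|<p_X\le2^{2^k}|\operatorname{dom}X|$. The single global variable $x^0$ assigns the value $x^0\bmod p_X$ to $X$. By the Chinese remainder theorem, every assignment arises in this way.

Let $\theta_h\le2^{4^k}N$ be the product of the primes in constraint $h$. Whether the values in this constraint lie in their domains and satisfy it depends only on $x^0\bmod\theta_h$. Put
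$$A=(I_k\mid-\boldsymbol\theta),\qquad B=-(1,\dots,1)^{\mathsf T},\qquad\mathbf b^i=\mathbf 0.$$
The local constraints read $x_h^i=x^0+\theta_hx^i_{k+1}$. For each $h$ and each unacceptable residue $r$ modulo $\theta_h$, add a brick whose only bounds are $r+1\le x^i_h\le r+\theta_h-1$. It is feasible exactly when $x^0\not\equiv r\pmod{\theta_h}$.

The program is therefore equivalent to the system. It has $t_A=k+1$ and $|I|+\Delta\le f(k)\operatorname{poly}(N)$. W[1]-hardness follows from (S1). By (S2), an algorithm with the stated running time would decide 3-SAT in time $2^{O(\delta+1/k)m}$. This contradicts ETH for small $\delta$ and large $k$. ∎

## 4 Algorithms for 4-block $n$-fold IP

Both algorithms first remove the factors $\gamma_h$. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_t)$, and let $V$ be the real kernel of $A\Gamma$. Then $V\cap\mathbb Z^t=\Gamma^{-1}L$, so the circuits of $V$ have entries of absolute value at most $\kappa$. Put
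$$\nu=\prod_{h=1}^t\min\{\gamma_h,\,2n+1\}.$$
The next lemma extends two devices of [3] to arbitrary $A$: splitting the range of a remainder into intervals, and making the sum of the bricks a global variable.

**Lemma 3.** *In time $\nu\operatorname{poly}(|I|)$, a 4-block $n$-fold IP reduces to at most $\nu$ integer programs of the form*
$$\begin{aligned}(\mathrm{IP}_1):\quad\max\ &\ \mathbf w^0\cdot\mathbf g+\textstyle\sum_{i=1}^n\mathbf w^i\cdot\mathbf y^i\\
&(\mathbf g,\mathbf z,\mathbf s)\in\Pi,\qquad\textstyle\sum_{i=1}^n\mathbf y^i=\mathbf s,\\
&\mathbf y^i-\mathbf z\in V,\qquad\mathbf l^i\le\mathbf y^i\le\mathbf u^i\qquad(1\le i\le n),\end{aligned}$$
*with new integer weights and bounds. Here $\Pi\subseteq\mathbb R^{t_B+3t}$ is defined by equations and box constraints. If $B=0$, one program suffices.*

*Proof.* Compute integer vectors $\mathbf p^i$ with $A\mathbf p^i=\mathbf b^i-\mathbf b^1$. If one of them does not exist, the instance is infeasible. In any solution, the vectors $\mathbf x^i-\mathbf p^i$ differ from one another by elements of $L$. Hence
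$$\mathbf x^i=\mathbf p^i+\boldsymbol\xi+\Gamma\mathbf y^i,\qquad0\le\xi_h<\gamma_h,$$
with integer $\mathbf y^i$ and a common remainder $\boldsymbol\xi$.

Put $\mathbf g=(\mathbf x^0,\boldsymbol\xi)$ and $\mathbf s=\sum_i\mathbf y^i$. The original equations hold exactly when there is an integer $\mathbf z$ with $\mathbf y^i-\mathbf z\in V$ for all $i$ and
$$B\mathbf x^0+A(\boldsymbol\xi+\Gamma\mathbf z)=\mathbf b^1,\qquad C\mathbf x^0+D\Big(\sum_i\mathbf p^i+n\boldsymbol\xi+\Gamma\mathbf s\Big)=\mathbf b^0.$$
One may take $\mathbf z=\mathbf y^1$, so $\mathbf z$ and $\mathbf s$ can be given finite bounds. The objective is affine in the new variables. The bounds on the bricks become
$$\Big\lceil\frac{l^i_h-p^i_h-\xi_h}{\gamma_h}\Big\rceil\le y^i_h\le\Big\lfloor\frac{u^i_h-p^i_h-\xi_h}{\gamma_h}\Big\rfloor.$$
As $\xi_h$ runs from $0$ to $\gamma_h-1$, each of these $2n$ rounded values changes at most once. So the range of $\xi_h$ splits into at most $\min\{\gamma_h,2n+1\}$ intervals on which all of them are constant. Each choice of one interval per coordinate gives one program.

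If $B=0$, solve $A\mathbf p^i=\mathbf b^i$ instead, fix $\boldsymbol\xi=\mathbf z=\mathbf 0$, and omit the equation containing $B$. ∎

### 4.1 The case of bounded $\kappa$

**Theorem 4.** *There is a computable $f$ such that 4-block $n$-fold IP can be solved in time $f(t_A,t_B,\kappa(A))\cdot\nu\cdot\operatorname{poly}(|I|)$. If $B=0$, the factor $\nu$ can be omitted.*

We need some notation, which the next subsection also uses. Call a set $S$ of $d$ coordinates *free* if the projection $V\to\mathbb R^S$ is bijective. For $h\in S$, let $\mathbf m^{S,h}\in V$ project to the $h$-th unit vector. It is a circuit of $V$ divided by its $h$-th entry.

Let $\mu\le\kappa^{t2^t}$ be the least common multiple of the nonzero entries of all circuits of $V$. Then $\mu\mathbf m^{S,h}$ is an integer vector whose entries have absolute value at most $\mu\kappa$.

*Proof of Theorem 4.* Fix a free set $S$. The equations $\mu\mathbf y=\sum_{h\in S}y_h\,\mu\mathbf m^{S,h}$ describe $V$ as the kernel of an integer matrix $A'$ with entries bounded by $\mu\kappa$. After Gaussian elimination, $\Pi$ is either found to be empty or has at most $t_B+3t$ equations.

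Thus $(\mathrm{IP}_1)$ is a 4-block IP with local constraints $A'\mathbf y^i-A'\mathbf z=\mathbf 0$. In its linking constraints the bricks have coefficients $0$ and $1$. Apply Proposition 1 to each program from Lemma 3. ∎

### 4.2 The case of polynomially large $\kappa$

Theorem 4 does not give polynomial dependence on $\kappa$. To meet the lower bounds of Section 3 we give a direct algorithm.

**Theorem 5.** *4-block $n$-fold IP can be solved in time*
$$(t_A^2+t_B)^{O(t_A^2+t_B)}\cdot\kappa(A)^{2^{O(t_A)}}\cdot n^{O(t_A)}\cdot\operatorname{poly}(|I|).$$

We show that in an optimal solution all but $t$ bricks are close to vertices that depend affinely on $\mathbf z$. The proof uses the proximity argument of Cook et al. [4] and the guessing of residues from [5]. Affine descriptions of bricks also underlie [16].

*Proof.* Since $\nu\le(2n+1)^t$, it suffices to solve $(\mathrm{IP}_1)$. Put $G=(t+1)!\,\kappa^{t+1}$ and $\rho=ntG$. Write $\mathbf y=(\mathbf y^1,\dots,\mathbf y^n)$ and $\mathbf w=(\mathbf w^1,\dots,\mathbf w^n)$, and let
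$$E=\Big\{(\mathbf v^1,\dots,\mathbf v^n)\in V^n:\ \sum_i\mathbf v^i=\mathbf 0\Big\}.$$
A minimally dependent family of circuits of $V$ has at most $t+1$ members. By Cramer's rule, it has an integer dependence with coefficients of absolute value at most $t!\,\kappa^t$.

**Step 1. Make the objective generic.** Let $\Omega=1+\max\{G,\max_i\|\mathbf u^i-\mathbf l^i\|_\infty\}$. Multiply the objective by $\Omega^{nt}$, and add $(1,\Omega,\dots,\Omega^{nt-1})\cdot\mathbf y$. On a nonzero integer vector of maximum norm less than $\Omega$, the added form is nonzero and has absolute value less than $\Omega^{nt}$. Therefore every new optimum is an old optimum, and the new weights satisfy
$$\mathbf w\cdot\mathbf v\ne0\qquad\text{for all integer }\mathbf v\text{ with }0<\|\mathbf v\|_\infty\le G.\tag{7}$$

**Step 2. Bound the distance to the relaxation.** Fix an optimal solution $(\mathbf g,\mathbf z,\mathbf s,\mathbf y)$. Let $\bar{\mathbf y}$ be optimal for the linear relaxation with the same $\mathbf g,\mathbf z,\mathbf s$. We claim that
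$$\|\mathbf y-\bar{\mathbf y}\|_\infty\le\rho.\tag{8}$$

Take a nonzero $\mathbf v\in E$, and decompose each of its bricks into conforming circuits. These circuits are positively dependent, since the bricks sum to zero. A minimal positively dependent subfamily is minimally linearly dependent. Scale its coefficients as above and return each circuit to its brick. This gives a nonzero integer vector of $E$ that conforms to $\mathbf v$ and has maximum norm at most $G$.

Subtracting the largest multiple of this vector that preserves conformity shrinks the support of $\mathbf v$. Repeating the argument, we can write $\mathbf y-\bar{\mathbf y}=\sum_k\lambda_k\mathbf v_k$ with at most $nt$ such conforming vectors and $\lambda_k\ge0$. If some $\lambda_k\ge1$, then $\mathbf y-\mathbf v_k$ is feasible and $\bar{\mathbf y}+\mathbf v_k$ is feasible for the relaxation. Optimality of both solutions gives $\mathbf w\cdot\mathbf v_k=0$, contradicting (7). So all $\lambda_k<1$, which proves (8).

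**Step 3. Describe the relaxation by prices.** Let $P_i(\mathbf z)=(\mathbf z+V)\cap[\mathbf l^i,\mathbf u^i]$. By linear programming duality for the equation $\sum_i\mathbf y^i=\mathbf s$, there is $\boldsymbol\pi\in\mathbb R^t$ such that each $\bar{\mathbf y}^i$ maximizes $\mathbf w^i-\boldsymbol\pi$ over $P_i(\mathbf z)$.

Call brick $i$ *tied* if $(\mathbf w^i-\boldsymbol\pi)\cdot\mathbf c=0$ for some circuit $\mathbf c$ of $V$. For any $\boldsymbol\pi$, at most $t$ bricks are tied. Otherwise a minimal dependence among such circuits, taken from distinct bricks, gives an integer $\mathbf v\in E$ with $0<\|\mathbf v\|_\infty\le G$ and $\mathbf w\cdot\mathbf v=\boldsymbol\pi\cdot\sum_i\mathbf v^i=0$. This contradicts (7).

An *anchor* of brick $i$ is an affine map
$$\mathbf a(\mathbf z)=\mathbf z+\sum_{h\in S}(\eta_h-z_h)\mathbf m^{S,h},\qquad S\text{ free},\quad\eta_h\in\{l^i_h,u^i_h\}.$$
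Each brick has at most $3^t$ anchors. An anchor of an untied brick *agrees with* $\boldsymbol\pi$ if $\eta_h=u_h^i$ when $(\mathbf w^i-\boldsymbol\pi)\cdot\mathbf m^{S,h}$ is positive, and $\eta_h=l^i_h$ when it is negative. None of these reduced costs is zero.

If such an anchor has $\mathbf a(\mathbf z)\in P_i(\mathbf z)$, then $\mathbf a(\mathbf z)$ is the unique maximizer of $\mathbf w^i-\boldsymbol\pi$ over $P_i(\mathbf z)$. If $P_i(\mathbf z)$ is nonempty, an optimal simplex basis supplies such an anchor.

**Step 4. Enumerate the possibilities.** Consider two hyperplane arrangements in $\mathbb R^t$.

- In the space of $\boldsymbol\pi$, take $(\mathbf w^i-\boldsymbol\pi)\cdot\mathbf c=0$ for all bricks $i$ and circuits $\mathbf c$.
- In the space of $\mathbf z$, take $a_h(\mathbf z)=b+j/\mu$ for all bricks $i$, anchors $\mathbf a$ of $i$, coordinates $h$, bounds $b\in\{l_h^i,u_h^i\}$ and integers $|j|\le\rho\mu$. Omit equations whose left side is constant.

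A *guess* consists of a relatively open face of each arrangement, a residue $\bar{\mathbf z}\in\{0,\dots,\mu-1\}^t$, and a vector $\mathbf o\in\mu^{-1}\mathbb Z^t$ with $\|\mathbf o\|_\infty\le n\rho$.

The first face determines which bricks are tied and which anchors agree with $\boldsymbol\pi$. The second determines which anchors lie in their boxes. For each untied brick, select an anchor $\mathbf a^i$ with both properties. Discard the guess if there is none.

Call $\mathbf o^i\in V\cap\mu^{-1}\mathbb Z^t$ a *valid offset* if $\|\mathbf o^i\|_\infty\le\rho$ and $\mathbf a^i(\mathbf z)+\mathbf o^i$ is an integer point of $[\mathbf l^i,\mathbf u^i]$. Validity is the same for all integer $\mathbf z\equiv\bar{\mathbf z}\pmod\mu$ in the second face: the residue decides integrality, and the face decides the bounds.

By dynamic programming over partial sums, find valid offsets for the untied bricks that sum to $\mathbf o$ and maximize $\sum_i\mathbf w^i\cdot\mathbf o^i$. There are at most $(2n\rho\mu+1)^t$ partial sums. Discard the guess if no such offsets exist.

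Substitute $\mathbf y^i=\mathbf a^i(\mathbf z)+\mathbf o^i$ into $(\mathrm{IP}_1)$ for every untied brick. Require that $\mathbf z$ lies in the second face and that $\mathbf z=\bar{\mathbf z}+\mu\mathbf z'$ for an integer vector $\mathbf z'$. Strict inequalities on integer variables can be made non-strict after clearing denominators. At most $t$ bricks remain, so this is an IP with $t_B+O(t^2)$ variables. Solve it by Kannan's algorithm, and return the best solution over all guesses.

**Step 5. Check correctness and running time.** Every solution produced is feasible. Now consider the optimal solution of Step 2, and guess the faces and the residue belonging to its $\boldsymbol\pi$ and $\mathbf z$. Step 3 gives $\mathbf a^i(\mathbf z)=\bar{\mathbf y}^i$ for the untied bricks. By (8), their differences $\mathbf y^i-\bar{\mathbf y}^i$ are valid offsets. Let $\mathbf o$ be their sum. The dynamic program finds valid offsets with the same sum and at least the same value. So this guess yields an optimal solution.

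The faces of an arrangement of $p$ hyperplanes in $\mathbb R^t$ can be listed by solving $(p+1)^{O(t)}$ linear programs. Our arrangements have $O(nt3^t\rho\mu)$ hyperplanes. Hence the number of guesses and the size of each dynamic program are at most $t^{O(t^2)}\kappa^{2^{O(t)}}n^{O(t)}$. Multiplying by the cost of Kannan's algorithm gives the stated bound. ∎

## 5 Classification of diagonal blocks

A *block family* is a sequence $A_1,A_2,\dots$ of integer matrices with the same number $t$ of columns, where $A_j$ can be computed in time $j^{O(1)}$. An instance over the family consists of $j$ in unary and a 4-block $n$-fold IP with $A=A_j$.

**Theorem 6.** *The following hold for every block family.*

1. *If $\kappa(A_j)\le j^{O(1)}$, then the problem can be solved in time $t_B^{O(t_B)}|I|^{O(1)}$.*
2. *If $\kappa(A_j)=j^{\omega(1)}$, then feasibility is W[1]-hard in $t_B$. If also $\kappa(A_{j+1})\le\kappa(A_j)^{O(1)}$ for large $j$, then under ETH there is $\delta>0$ such that no algorithm runs in time $f(t_B)\,\kappa(A)^\delta\,|I|^{O(1)}$.*
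3. *If $\kappa(A_j)\ge2^{j^\epsilon}$ for some $\epsilon>0$ and all large $j$, then feasibility is NP-hard even for $B=C=0$ and $s_D=1$.*

In part 2, the parameter function in the running time of the reduction is not required to be computable. It is computable whenever the superpolynomial growth is effective.

*Proof.* Part 1 follows from Theorem 5. For part 3, apply Theorem 1 with a polynomially large $j$ such that $j^\epsilon>40mt\log_2R$.

For part 2, take a $(k,N)$-system, find the least $j$ with $\kappa(A_j)>U^{40kt}$, and apply Theorem 2(b). There is $j_0(k)$ such that $\kappa(A_i)>i^{40kt}$ for all $i\ge j_0(k)$. Hence $j\le\max\{U,j_0(k)\}$, and (S1) gives W[1]-hardness.

Now use (S2) with $k$ fixed and $m\to\infty$. Then $\log_2U^{40kt}\le240tm+O_{k,t}(1)$. Minimality of $j$ and the additional assumption give $\kappa(A_j)=2^{O(m)}$, with a constant independent of $k$. Superpolynomial growth then gives $j=2^{o(m)}$, so $|I|=2^{O(m/k)+o(m)}$. The supposed algorithm would decide 3-SAT in time $2^{O(\delta m)+O(m/k)+o(m)}$. Choosing first $\delta$ small and then $k$ large contradicts ETH. ∎

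The family $(1,1,M)$ of [3] has entries that are polynomials in one integer. For all families of this kind, the classification is exhaustive.

**Corollary 1.** *Fix a matrix $A(M)$ whose entries are integer polynomials in $M$. Consider the programs with diagonal block $A(M)$, where $M\in\mathbb N$ is given in binary.*

1. *If $\kappa(A(M))$ is unbounded, then $n$-fold feasibility is NP-hard.*
2. *Otherwise, let $k$ be the number of coordinates whose $\gamma_h$ is unbounded. Then 4-block $n$-fold IP can be solved in time $f(t_B)\,n^k\operatorname{poly}(|I|)$. Under ETH it cannot be solved in time $f(t_B)\,|I|^{\delta k}$ if $k\ge k_0$, where $\delta>0$ and $k_0$ are absolute constants.*

*Proof.* We first show that $\kappa$ and each $\gamma_h$ are either bounded or $\Omega(M)$. Delete rows that are dependent over $\mathbb Q(M)$, leaving $r$ rows. For large $M$ this does not change the kernel, and a minor vanishes only if it vanishes identically.

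Let $g(X)$ be the gcd of the $r\times r$ minors of a matrix $X$. If deleting column $h$ lowers the rank, then $\gamma_h=1$. Otherwise $\gamma_h$ is the order of column $h$ modulo the lattice of the other columns, which is $g(A\text{ without column }h)/g(A)$. Each circuit consists of the signed maximal minors of an $r\times(r+1)$ submatrix $X$ of rank $r$, divided by $g(X)$.

By Gauss's lemma and Bézout's identity in $\mathbb Q[M]$, the gcd of the values of finitely many integer polynomials is $\Theta(M^e)$, where $e$ is the degree of their polynomial gcd. So each $\gamma_h$, and each nonzero $|c_h|/\gamma_h$, is a positive integer of order $\Theta(M^e)$ for some integer $e$. This proves the claim.

Part 1 now follows from Theorem 6(3) with $A_j=A(2^j)$. The algorithm in part 2 is Theorem 4, since $\nu=O(n^k)$. For the lower bound, apply Theorem 2(a) to the systems of (S2), with $M=O(N)$ large enough. The supposed algorithm would decide 3-SAT in time $2^{O(\delta+1/k)m}$. ∎

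## 6 Conclusion

For diagonal blocks of fixed size, the tractability of 4-block $n$-fold IP is governed by $\kappa(A)$ rather than by the largest coefficient or the dimension of the kernel. When $\kappa$ is bounded, the number of large divisors $\gamma_h$ determines the exponent of the running time up to a constant factor, assuming ETH. Theorem 3 shows that this exponent must grow with $t_A$ even for one-dimensional kernels.

We have not optimized the dependence on the block dimensions, and for the two special cases of [3] their algorithms have a better one. The exact constants in the exponents of $n$ and $\kappa$ remain open. Our reductions also use different bounds in different bricks, and it would be interesting to classify the blocks when the only bounds are $\mathbf x\ge\mathbf 0$.
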